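# Slowly Changing Algorithms Pay a Sharp Price in Adversarial Bandits and Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Reyzin and Yu reduce discounted MDPs to bandit algorithms whose action distribution moves by at most $c$ per round. We determine what this requirement costs. In adversarial bandits, the minimax regret is $(1+o(1))\frac{\ln A}{2c}$ whenever $A\to\infty$ and $\sqrt{AT}\ll\frac{\ln A}{c}\ll T$. In every MDP satisfying their ergodicity and mixing assumptions, an algorithm that moves at a state only in response to visits pays $\frac{\Gamma}{(1-\gamma)c}$, where $\Gamma$ is an explicit function of the action gaps and the initial policy. For the uniform initial policy, a model-based algorithm matches this price, up to an arbitrarily small loss in $\Gamma$ and a statistical term $\tilde O(\sqrt{SAT}/(1-\gamma)^{1.5})$. Without the assumptions, and with moves allowed at all states, the worst-case price is $\Theta(\frac{S}{(1-\gamma)c})$ for $c\le1-\gamma$. The MDP bounds hold up to additive polynomial terms independent of $c$, and the lower bounds require $cT$ to be large enough.

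## 1 Introduction

Algorithms for bandits and Markov decision processes (MDPs) are often required to change their policy gradually. Kash, Reyzin and Yu [2022] build a reduction on this requirement. Their framework MAIN gives each state its own bandit algorithm, whose distribution moves by at most $c$ in $\ell_1$ per update. Write $H=1/(1-\gamma)$. For $c=O(1/\sqrt T)$, mixing time $\tau$ and stationary probabilities at least $\beta$, they state a regret bound of $\tilde O(\tau\beta^{-1/2}H^4(S^2+SA)\sqrt T)$.

They regard slow change as a mild requirement. We ask how much regret it forces, whatever the rest of the algorithm does.

**Bandits.** The optimal regret at rate $c$ is $\Theta(\min\{T,\sqrt{AT}+\ln A/c\})$. When $A\to\infty$ and $\sqrt{AT}\ll\ln A/c\ll T$, it is asymptotic to $\ln A/(2c)$ (Theorem 9). The lower bound holds even with full information, so bandit feedback does not affect the leading constant.

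**Ergodic MDPs.** In MAIN, a state's policy moves only in response to visits to that state. We call such algorithms *local*. Let

$$\Gamma=\sum_s\mathbb E\Big[V^*(s)-\max\{Q^*(s,a),Q^*(s,a')\}\Big],$$

where $a,a'$ are independent draws from the initial policy at $s$. On every MDP satisfying the assumptions of Kash et al., every local algorithm has regret at least $H\Gamma/c$, minus a polynomial term, once $T\ge17/(\beta c)$ (Theorem 11). For a uniform start, the coefficient $H\Gamma$ is optimal on each instance (Theorem 16).

Outside degenerate parameter ranges, the largest possible $\Gamma$ is $\Theta(\min\{SH,S\tau,1/\beta\})$. So at $c=O(1/\sqrt T)$ and for large $T$, no choice of slowly changing bandit and no sharper analysis can bring the worst-case bound for MAIN below order

$$H\min\{SH,\,S\tau,\,1/\beta\}\sqrt T .$$

**General MDPs.** If all states may move in every round and nothing is assumed about the MDP, the worst-case price is $\Theta(SH/c)$, for $c\le1/H$ and $T\ge3S/c$ (Theorems 13 and 17). For local algorithms in general MDPs, our bounds differ by a factor of $A$.

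Our MDP upper bounds also contain a statistical term $\tilde O(\sqrt{SAH^3T})$ and a polynomial term independent of $c$. They use an algorithm that shares data between states, so they are not a black-box reduction. None of our results relies on the upper bound of Kash et al.

### 1.1 Prior Work

Slow change is central to the analyses of online MDPs by Even-Dar et al. [2009] and Neu et al. [2010]. The same distance between policies underlies conservative policy iteration [Kakade and Langford, 2002] and trust-region methods [Schulman et al., 2015]. Kash et al. show that Exp3 [Auer et al., 2002] has rate $\tilde O(1/\sqrt{AT})$. They do not ask whether its trade-off between rate and regret is optimal.

Other work charges for total movement [Blum and Burch, 2000], for switches of the action [Dekel et al., 2014; Altschuler and Talwar, 2018], or for the number of policy updates [Bai et al., 2019; Zhang et al., 2022]. Those models allow an occasional large jump, which a bound on the rate forbids.

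For bandits, the order $\sqrt{AT}+\ln A/c$ follows from known tools: the halving adversary of Littlestone [1988] and the hybrid regularizer of Zimmert and Seldin [2020]. Neither gives the constant. Our upper bound adds a queue for the loss estimates, analyzed by the quadratic drift method of queueing theory [Neely, 2010]. Our lower bound uses a potential whose gradient moves slightly faster than the learner can.

The closest result on the constant that we know is by Samakhoana and Grimmer [2025]. They show that a 1-smooth overestimate of the maximum of $A$ numbers has error at least about $0.8145\ln A$. Our lower bound implies $\ln A-6$ (Corollary 19), while log-sum-exp achieves $\ln A$.

For discounted MDPs with no constraint on the rate, He et al. [2021] obtain the leading term $\tilde O(\sqrt{SAH^3T})$ for a closely related regret. The statistical part of our analysis combines known states [Brafman and Tennenholtz, 2002], total variance bounds [Azar et al., 2017] and optimism through exponential utility [O'Donoghue, 2021]. Our contribution is the dependence on $c$.

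## 2 Preliminaries

### 2.1 Assumptions

An MDP has $S$ states, $A\ge2$ actions, discount $\gamma\in(0,1)$, and unknown transitions and random rewards in $[0,1]$. A stationary policy $\pi$ has transition matrix $P^\pi$ and, under the assumptions below, a unique stationary distribution $\mu^\pi$. We use these two assumptions of Kash et al. only where stated.

**Assumption 1.** $\mu^\pi(s)\ge\beta$ for all $\pi$ and $s$.

**Assumption 2.** For some $\tau\ge1$, $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all $\pi$ and all distributions $\nu,\nu'$.

### 2.2 MDP and Regret

In round $t$ the algorithm holds a stationary policy $\pi_t$ and draws $a_t\sim\pi_t(\cdot|s_t)$. The initial policy $\pi_1$ is fixed in advance.

**Definition 3.** $\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^*(s_t)-V^{\pi_t}(s_t)\big)$.

The gap of an action is $g(s,a)=V^*(s)-Q^*(s,a)$. For any function $f(s,a)$, we write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The number of visits to $s$ in rounds $1,\dots,t$ is $N_t(s)$.

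In a bandit problem the reward vectors $r_t\in[0,1]^A$ may depend on past play. The regret is $\max_a\mathbb E\sum_t(r_t(a)-r_t(a_t))$.

### 2.3 Slowly-changing algorithms

Let $\|\pi-\pi'\|_{1,\infty}=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

**Definition 4.** An algorithm has *rate* $c\in(0,2]$ if always $\|\pi_{t+1}-\pi_t\|_{1,\infty}\le c$. It is *local with rate $c$* if, in addition,

$$\|\pi_t(\cdot|s)-\pi_1(\cdot|s)\|_1\le c\,N_{t-1}(s)\quad\text{for all }s,t.$$

The first condition is the definition of Kash et al. MAIN is local with rate $c$ whenever its bandits move only on receiving feedback, and by at most $c$ each time. We write $R^*(A,T,c)$ for the minimax bandit regret among algorithms of rate $c$.

**Definition 5.** Let $w_s(y)=\pi_1(\{a:g(s,a)>y\}\mid s)$. Define

$$\Gamma_s=\int_0^\infty w_s(y)^2\,dy=\mathbb E_{a,a'\sim\pi_1(\cdot|s)}\min\{g(s,a),g(s,a')\},\qquad\Gamma=\sum_s\Gamma_s .$$

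## 3 Two slowly changing algorithms

### 3.1 A bandit algorithm

An importance-weighted estimate concentrates many rounds' worth of loss into one round, and so causes a large move. QUEUE stores the estimate and releases at most one unit per arm per round.

**Algorithm 1** (QUEUE). *Require* $c$, $T$ and $\epsilon\in(0,\frac12]$. Set $\eta=\sqrt{\epsilon/T}$, $W_0=0$ and

$$\psi(p)=\frac1{2c}\sum_ap(a)\ln p(a)-\frac4\eta\sum_a\sqrt{p(a)} .$$

For $t=1,\dots,T$:

1. Draw $a_t$ from the distribution $p_t$ minimizing $\langle p,\sum_{i<t}z_i\rangle+\psi(p)$.
2. Set $\hat\ell_t(a)=(1-\epsilon)(1-r_t(a))\mathbf 1\{a_t=a\}/p_t(a)$.
3. Set $z_t(a)=\min\{1,W_{t-1}(a)+\hat\ell_t(a)\}$ and $W_t=W_{t-1}+\hat\ell_t-z_t$.

### 3.2 An MDP algorithm

CHASE keeps an optimistic table $Q$, with $V(s)=\max_aQ(s,a)$. A *move at $s$* transfers probability $c/2$ to a greedy action, taking it from the actions with the lowest $Q(s,\cdot)$ first. If the non-greedy actions hold less than $c/2$, it transfers what they hold.

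A state is *known* once each of its actions has been tried $m$ times. Set

$$L=\ln(6S^2AT^2),\qquad\lambda=\min\Big\{L\sqrt{\tfrac{SA}{HT}},\tfrac1{4H^2}\Big\},\qquad\xi_n=5H\sqrt{SL/n}.$$

If $(s,a)$ has $n$ samples $(r,s')$, with empirical average $\hat{\mathbb E}$, define

$$\mathcal BV(s,a)=\min\Big\{\hat{\mathbb E}[r+\gamma V(s')]+\xi_n,\ \ \frac1\lambda\ln\hat{\mathbb E}\,e^{\lambda(r+\gamma V(s'))}+\frac{10L}{\lambda n}\Big\}.$$

This operator is monotone and a $\gamma$-contraction. To *recompute* $Q$, replace it by the unique solution of $Q=\min\{Q^{\rm old},\mathcal BV\}$ at known states and $Q=H$ elsewhere.

**Algorithm 2** (CHASE). *Require* $c$, $T$, a power of two $m$, and a schedule from the table below. Start with the uniform policy and $Q\equiv H$. For $t=1,\dots,T$:

1. Draw $a_t\sim\pi_t(\cdot|s_t)$ and record the outcome.
2. Make the moves named by the schedule.
3. If the count of $(s_t,a_t)$ is now a power of two, recompute $Q$.

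| Schedule | Moves in round $t$ |
|---|---|
| VISIT | at $s_t$ |
| WAIT | at $s_t$, if all states were known at the start of the round |
| ALL | at every state |

All three schedules have rate $c$, and the first two are local. The policy at an unknown state stays uniform, since all its actions are greedy. There are at most $J=SA(1+\log_2T)$ recomputations. While $Q$ is unchanged, the total probability transferred at any one state is at most 1.

## 4 Regret analysis

The analysis has three stages.

**Stage I: Bandits.**

1. We bound the regret of QUEUE.
2. We construct an adversary that forces the same leading term.

**Stage II: Lower bounds in MDPs.**

3. We show that regret is close to $H$ times the sum of the gaps played.
4. We count the gaps that a slowly changing algorithm cannot avoid.

**Stage III: Upper bounds in MDPs.**

5. We bound the regret of CHASE by how far its policy lags behind $Q$.
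6. We bound the lag.

### 4.1 Bandits

Both steps use the following fact. Let $\phi$ be smooth on $(0,1]$ with $\phi''>0$ and $\phi'(0+)=-\infty$, and put $h=1/\phi''$. The distribution $q$ maximizing $\langle q,x\rangle-\sum_a\phi(q_a)$ has full support, and $x_a-\phi'(q_a)$ is the same for all $a$. Differentiating along the line $x+uz$ gives

$$\dot q_a=h(q_a)(z_a-\bar z),\qquad\bar z=\frac{\sum_bh(q_b)z_b}{\sum_bh(q_b)}.\tag{1}$$

**Step 1.**

**Lemma 6.** QUEUE has rate $c$ and regret at most $\frac1{1-\epsilon}\big(\frac{\ln A}{2c}+10\sqrt{AT/\epsilon}\big)$.

*Proof.* Here $h(p)\le\min\{2cp,\eta p^{3/2}\}$. Apply (1) in the direction $-z_t$. A $[0,1]$-valued variable has mean absolute deviation at most $\frac12$, so

$$\|p_{t+1}-p_t\|_1\le\min\{c,\eta/2\}.\tag2$$

If $W_t(a)>0$, then $z_t(a)=1$, so $p(a)$ does not increase along the line. Also, $p(a)^{-1/2}$ grows by at most $\eta/2\le\frac12$. For such an arm, therefore,

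$$0\le p_t(a)-p_{t+1}(a)\le\eta\,p_t(a)^{3/2}\le4\eta\,p_{t+1}(a)^{3/2}.\tag3$$

Given the past, $\hat\ell_t(a)$ has mean at most $1-\epsilon$ and second moment at most $1/p_t(a)$. Since $W_t=(W_{t-1}+\hat\ell_t-1)_+$,

$$\mathbb E[W_t(a)^2\mid\text{past}]\le W_{t-1}(a)^2-2\epsilon W_{t-1}(a)+2/p_t(a).$$

Let $U_t=\sum_ap_t(a)^{3/2}W_t(a)^2$. By (3), $\sum_ap_t(a)^{3/2}W_{t-1}(a)^2\le U_{t-1}$. Multiply the last display by $p_t(a)^{3/2}$ and sum over $a$ and $t$:

$$\mathbb EU_T+2\epsilon\,\mathbb E\sum_{t\le T}\sum_ap_t(a)^{3/2}W_{t-1}(a)\le2\sqrt A\,T.\tag4$$

Now fix an arm $a$. Summation by parts and $W_T(a)\ge0$ give

$$\sum_t\langle p_t-e_a,\hat\ell_t\rangle\le\sum_t\langle p_t-e_a,z_t\rangle+\sum_{t<T}\langle p_t-p_{t+1},W_t\rangle+\langle p_T,W_T\rangle .$$

The expectation of the left side is $1-\epsilon$ times the regret against $a$. We bound the three terms on the right.

- The be-the-leader inequality states that $\sum_t\langle p_{t+1}-e_a,z_t\rangle\le\psi(e_a)-\psi(p_1)$. With (2), the first term is at most $\frac{\ln A}{2c}+\frac{4\sqrt A}\eta+\frac{\eta T}2$.
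- By (3) and (4), the second has expectation at most $4\eta\sqrt A\,T/\epsilon$.
- By Cauchy–Schwarz and (4), the third has expectation at most $(\sqrt A\,\mathbb EU_T)^{1/2}\le\sqrt{2AT}$.

Substituting $\eta=\sqrt{\epsilon/T}$ proves the bound. ∎

**Step 2.**

The adversary tracks a smooth maximum of the regrets. It rewards a set of arms on which the gradient of this function gains mass faster than the learner can. Log-sum-exp is fast enough only when its gradient splits almost exactly in half. We therefore use a Bose–Einstein entropy, whose extra speed compensates for an uneven split.

Fix $\epsilon\in(0,\frac12]$ and $\kappa=4(1+\epsilon)$. Define

$$\phi(y)=\frac1\kappa\int_0^y\ln\frac{u}{1+8u}\,du,\qquad\Psi(x)=\max_q\Big\{\langle q,x\rangle-\sum_a\phi(q_a)\Big\},$$

and let $q(x)=\nabla\Psi(x)$ be the maximizing distribution. Then $h(y)=\kappa y(1+8y)$. Since $1\le1+8u\le9$, comparison with Shannon entropy gives

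$$0\le\kappa\Psi(x)-1-\ln\sum_ae^{\kappa x_a}\le\ln9.\tag5$$

**Lemma 7.** Let $u_0=\sqrt\epsilon/300$ and suppose $\max_aq_a(x)\le1/32$. The arms can be split into two sets so that, for either set $B$ and all $u\in[0,u_0]$,

$$q(x+u\mathbf 1_B)(B)\ge q(x)(B)+(1+\epsilon/2)u .$$

The proof is in Appendix A.1.

**Lemma 8.** Suppose $c\le\sqrt\epsilon/150$ and $T\ge1300\,\epsilon^{-3/2}\ln A/c$. Every algorithm of rate $c$, even with full information, has regret at least $\frac{\ln A-6}{2(1+\epsilon)c}$ on some fixed sequence of rewards in $\{0,1\}^A$.

*Proof.* On fixed reward sequences, $\mathbb Ep_t$ is a deterministic function of $r_1,\dots,r_{t-1}$. It has rate $c$ and the same regret. We may thus assume that $p_t$ is deterministic, and choose $r_t$ knowing $p_t$.

Let $x_t=\frac c2\sum_{i\le t}(r_i-\langle p_i,r_i\rangle\mathbf 1)$. It suffices to reach $\kappa\max_ax_t(a)\ge\ln A-6$, since all later rewards can be set to zero. By convexity,

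$$\Psi(x_t)-\Psi(x_{t-1})\ge\tfrac c2\langle q(x_{t-1})-p_t,r_t\rangle .\tag6$$

The adversary plays phases of $n=\lfloor2u_0/c\rfloor+1$ rounds. Note that $u_0/c\le n-1$ and $n\le1/c$. At the start of a phase, it stops if some $q_a$ exceeds $1/32$. Otherwise it takes the set $B$ from Lemma 7 for which $q(B)\ge p(B)$, and plays $\mathbf 1_B$ throughout the phase.

Adding a multiple of $\mathbf 1$ to $x$ does not change $q$. So after $j<n$ rounds of the phase, $q(B)$ has risen by at least $(1+\epsilon/2)jc/2$, while $p(B)$ has risen by at most $jc/2$. By (6), the next round raises $\Psi$ by at least $\epsilon c^2j/8$. Over a phase, the average gain per round is at least

$$\epsilon c^2(n-1)/16\ge\epsilon^{3/2}c/4800 .$$

*Case 1: the adversary stops, with $q_a>1/32$.* The optimality condition makes $e^{\kappa x_b}$ proportional to $q_b/(1+8q_b)$. Hence $\sum_be^{\kappa x_b}\le(8+1/q_a)e^{\kappa x_a}\le40e^{\kappa x_a}$. As $\Psi(x)\ge\Psi(0)$, (5) gives $\kappa x_a\ge\ln A-\ln360\ge\ln A-6$.

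*Case 2: it does not stop.* The complete phases cover at least $1200\,\epsilon^{-3/2}\ln A/c$ rounds. At their end, $\kappa(\Psi(x)-\Psi(0))\ge\ln A$. Then (5) gives $\kappa\max_ax_a\ge\ln A-\ln9$. ∎

**Theorem 9.** For all $A\ge2$, $T\ge1$ and $c\in(0,2]$,

$$R^*(A,T,c)=\Theta\big(\min\{T,\ \sqrt{AT}+\ln A/c\}\big).$$

If $A\to\infty$, $\sqrt{AT}=o(\ln A/c)$ and $\ln A/c=o(T)$, then $R^*(A,T,c)=(1+o(1))\frac{\ln A}{2c}$.

*Proof.* For the second claim, apply Lemmas 6 and 8 with $\epsilon$ fixed, and then let $\epsilon\to0$.

Lemma 6 also gives the upper bound in the first claim. Auer et al. [2002, Theorem 5.1] show that every bandit algorithm has worst-case regret at least $\frac1{20}\min\{T,\sqrt{AT}\}$.

For the remaining term, make $p_t$ deterministic as above and start with $2^{\lfloor\log_2A\rfloor}$ arms. Reward the half with less mass for $\lceil1/(2c)\rceil$ rounds, during which its mass stays at most $3/4$. Then recurse on that half. The regret against a surviving arm is at least $\frac14\min\{T,\lfloor\log_2A\rfloor/(2c)\}$. ∎

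### 4.2 Lower bounds in MDPs

**Step 3.**

**Lemma 10.** Let $v^\pi$ be the value function for a reward $f(s,a)$ and a discount $\theta\in(0,1)$. Suppose all the corresponding action values lie in $[0,F]$. For any algorithm,

$$\sum_{t\le n}f(s_t,\pi_t)=(1-\theta)\sum_{t\le n}v^{\pi_t}(s_t)+M_n+E_n,$$

where $M_n$ is a mean-zero martingale with increments bounded by $F$, and

$$|E_n|\le F+\frac F{1-\theta}\sum_{t<n}\|\pi_{t+1}-\pi_t\|_{1,\infty}.$$

*Proof.* Write $v_t=v^{\pi_t}$ and set $v_{n+1}=v_n$. By the Bellman equation, $f(s_t,\pi_t)-(1-\theta)v_t(s_t)$ equals $\theta$ times

$$\big[v_t(s_t)-v_{t+1}(s_{t+1})\big]+\big[(v_{t+1}-v_t)(s_{t+1})\big]+\big[v_t(s_{t+1})-P^{\pi_t}v_t(s_t)\big].$$

The first bracket telescopes, and the third is a martingale difference. For the second, subtracting the two Bellman equations gives $\|v_{t+1}-v_t\|_\infty\le F\|\pi_{t+1}-\pi_t\|_{1,\infty}+\theta\|v_{t+1}-v_t\|_\infty$. ∎

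For $f=g$ and $\theta=\gamma$, we have $v^\pi=V^*-V^\pi$ and may take $F=H$. Thus

$$\Big|\mathbb E\,\mathrm{Reg}(n)-H\,\mathbb E\sum_{t\le n}g(s_t,\pi_t)\Big|\le H^2+H^3\,\mathbb E\sum_{t<n}\|\pi_{t+1}-\pi_t\|_{1,\infty}.\tag7$$

**Step 4.**

**Theorem 11.** Let the MDP satisfy Assumptions 1 and 2, and let $T\ge17/(\beta c)$. Every local algorithm with rate $c$, even one that knows the MDP, has

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{H\Gamma}c-O\Big(\frac{H\tau^2}{\beta^4}+\frac{H^3}\beta\Big).$$

*Proof.* First, stationarity gives

$$\beta\Gamma\le\sum_s\mu^{\pi_1}(s)g(s,\pi_1)=(1-\gamma)\langle\mu^{\pi_1},V^*-V^{\pi_1}\rangle\le1.\tag8$$

Let $D=2(\tau+1)/\beta$. If $c>\beta/(4D^2)$, the claim follows from (8) because regret is nonnegative. Assume otherwise, and let $n=\lceil16/(\beta c)\rceil\le17/(\beta c)$.

After $j$ visits to $s$, the policy still puts mass at least $w_s(y)-jc/2$ on actions with gap above $y$. Moreover, $\sum_{j\ge0}(w-jc/2)_+\ge w^2/c$, and only terms with $j<2/c$ are nonzero. Integrating over $y$ gives

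$$\sum_{t\le n:\,s_t=s}g(s,\pi_t)\ge\frac{\Gamma_s}c\quad\text{whenever }N_n(s)\ge2/c.\tag9$$

To count visits, apply Lemma 10 with $f$ the indicator of $s$, $\theta=1-1/D$ and $F=D$. Assumption 2 gives $|(P^\pi)^k(x,s)-\mu^\pi(s)|\le e^{-k/\tau}$ for every state $x$. Hence $(1-\theta)v^\pi\ge\beta-(\tau+1)/D=\beta/2$, and

$$N_n(s)\ge n\beta/2-D-D^2cn+M_n\ge3/c+M_n .$$

By Chebyshev's inequality, $\Pr[N_n(s)<2/c]\le nD^2c^2\le17D^2c/\beta$. With (8) and (9),

$$\mathbb E\sum_{t\le n}g(s_t,\pi_t)\ge\Gamma/c-17D^2/\beta^2 .$$

Now apply (7), using $cn\le17/\beta$ and $\mathrm{Reg}(T)\ge\mathrm{Reg}(n)$. ∎

**Lemma 12.** Let $S\ge3$, $\gamma\ge\frac12$, $\tau\ge2$ and $\beta\le\frac1{2S}$. For every $\pi_1$, the supremum of $\Gamma$ over MDPs satisfying Assumptions 1 and 2 is $\Theta(\min\{SH,S\tau,1/\beta\})$.

*Proof.* By Assumption 2, the values of $V^*$ differ by at most $\sum_ke^{-k/\tau}\le\tau+1$. Every gap is therefore at most $\min\{H,\tau+2\}$. Together with (8), this gives the upper bound.

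For the lower bound, let $\rho=\max\{1/\tau,S\beta\}\le\frac12$. Take one good state, one bad state and $S-2$ decision states. The reward is 1 in the good state and 0 elsewhere.

From any state, with probability $\rho$ the next state is uniformly random. Otherwise the good and bad states stay where they are. A decision state goes to the good state under an action that is least likely under $\pi_1$, and to the bad state under every other action.

Both assumptions hold, since $\rho/S\ge\beta$ and $1-\rho\le e^{-1/\tau}$. At each decision state, $\pi_1$ puts mass at least $\frac12$ on actions with gap

$$\frac{\gamma(1-\rho)}{1-\gamma(1-\rho)}\ge\frac1{4(1-\gamma+\rho)} .$$

Hence $\Gamma\ge(S-2)/(16(1-\gamma+\rho))$. ∎

Without the assumptions, a factor of $S$ is forced even on algorithms that are not local.

**Theorem 13.** Let $c\le1/H$ and $T\ge3S/c$. Every algorithm of rate $c$ has $\mathbb E\,\mathrm{Reg}(T)\ge SH/(64c)$ on some MDP with $S$ states and $A$ actions.

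*Proof.* Start in state 1. Whatever the action, state $s<S$ advances to $s+1$ with probability $c$ and otherwise stays. State $S$ is absorbing. In each state, one independent, uniformly random action pays 1, and the others pay 0.

Then $V^*\equiv H$. A policy with mass $w$ on the wrong actions at $s$ loses at least $w/(1-\gamma(1-c))\ge wH/2$ in value there.

Condition on the whole state sequence. On arrival at $s$, the policy is independent of the right action at $s$, so $\mathbb Ew\ge\frac12$. Hence $\mathbb Ew\ge\frac14$ after $j\le1/(2c)$ further rounds. The state is still $s$ at that time with probability at least $(1-c)^j\ge\frac12$. By Markov's inequality, the arrival occurs by round $2S/c$ with probability at least $\frac12$.

Each state thus contributes at least $\frac12\cdot\frac1{2c}\cdot\frac12\cdot\frac14\cdot\frac H2=\frac{H}{64c}$, on average over the choice of right actions. ∎

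### 4.3 Upper bounds in MDPs

**Step 5.**

Let $Q_t$ and $V_t$ be the tables of CHASE at the start of round $t$, and define

$$\mathrm{lag}_t=V_t(s_t)-Q_t(s_t,\pi_t).$$

For a set $K$ of states, let $Q^K$ be the optimal action values when states outside $K$ are made absorbing with reward 1. Put $\delta=2H\xi_m$. The next two lemmas hold for every MDP and schedule, and are proved in Appendix A.2.

**Lemma 14.** With probability at least $1-1/T$, every round has $Q_t\ge Q^*$ and $\|Q_t-Q^{K_t}\|_\infty\le\delta$, where $K_t$ is the set of known states.

**Lemma 15.** Let $I$ be a random union of at most $S+1$ intervals of rounds, where membership of $t$ is decided before $a_t$ is drawn. Then

$$\mathbb E\,\mathrm{Reg}(T)\le H\,\mathbb E\Big[\sum_{t\in I}\mathrm{lag}_t+T-|I|\Big]+O\big(L\sqrt{SAH^3T}+S^2AH^3L^2+SA^2H^2m\big).$$

The failure event of Lemma 14 adds at most $H$ to the expected total lag, so we ignore it below.

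**Step 6.**

**Theorem 16.** Let $\epsilon\in(0,1]$. For a suitable $m$ depending only on $S,A,\gamma,T,\epsilon$, CHASE with schedule WAIT has

$$\mathbb E\,\mathrm{Reg}(T)\le\frac{H(\Gamma+\epsilon)}c+\tilde O\Big(\sqrt{SAH^3T}+\mathrm{poly}\big(S,A,H,\tau,\tfrac1\beta,\tfrac1\epsilon\big)\Big)$$

on every MDP satisfying Assumptions 1 and 2. Here $\Gamma$ is computed for the uniform $\pi_1$.

*Proof.* For the current policy and table, let $w(y)=\pi(\{a:V(s)-Q(s,a)>y\}\mid s)$. The lag at $s$ is $\int_0^\infty w$. Define

$$\Phi_s=\int_0^\infty w(y)^2\,dy=V(s)-\mathbb E_{a,a'\sim\pi(\cdot|s)}\max\{Q(s,a),Q(s,a')\}.$$

A move replaces $w$ by $w'=(w-c/2)_+$, and $w^2-w'^2\ge cw'$. So the lag before a move is at most $1/c$ times the decrease in $\Phi_s$, plus $H$ times the probability transferred.

A recomputation only lowers $Q$, so it raises $\Phi_s$ by at most $\sum_a(Q^{\rm old}-Q)(s,a)$. If every round from $t_0$ onward makes a move at $s_t$, it follows that

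$$\sum_{t\ge t_0}\mathrm{lag}_t\le\frac1c\Big[\sum_s\Phi_s(t_0)+\sum_{s,a}(Q_{t_0}-Q_T)(s,a)\Big]+HS(J+1).\tag{10}$$

Let $t_0$ be the first round that starts with all states known. By Lemma 14, $Q^*\le Q_T\le Q_{t_0}\le Q^*+\delta$. The policy is still uniform at $t_0$, so $\Phi_s(t_0)\le\Gamma_s+\delta$. The bracket in (10) is therefore at most $\Gamma+2SA\delta$. Some $m=O(S^3A^2H^4L/\epsilon^2)$ makes this at most $\Gamma+\epsilon$.

It remains to bound the wait. Under the uniform policy and from any start, the state after $k=\lceil\tau\ln(2/\beta)\rceil$ rounds is $s$ with probability at least $\beta/2$. A new sample of a given pair thus takes at most $2A(k+1)/\beta$ rounds in expectation. The expected wait is at most $2SA^2m(k+1)/\beta$. Apply Lemma 15 with $I=\{t_0,\dots,T\}$, taken to be empty if the wait has not ended by round $T$. ∎

**Theorem 17.** On every MDP, for a suitable $m$ depending only on $S,A,\gamma,T$ and the schedule, CHASE has

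$$\mathbb E\,\mathrm{Reg}(T)\le\tilde O\big(\sqrt{SAH^3T}+\mathrm{poly}(S,A,H)\big)+\begin{cases}2(S+1)H/c&\text{with schedule ALL,}\\SAH^2/c&\text{with schedule VISIT.}\end{cases}$$

*Proof.* For VISIT, take $m=1$ and $t_0=1$. The bracket in (10) is at most $SAH$. Apply Lemma 15 with $I$ containing all rounds.

For ALL, let $k=\lceil2/c\rceil$. Let $I$ omit the $k$ rounds after each enlargement of the known set, so that $T-|I|\le Sk$.

Consider a stretch with a fixed known set $K$, and measure gaps by $Q^K$. By Lemma 14, a move adds mass only to an action with gap at most $2\delta$. If an action with gap above $4\delta$ retains mass after a move, then that move took the full $c/2$ from actions with gap above $2\delta$. So after $k$ rounds no such action has mass, and $\mathrm{lag}_t\le6\delta$ for $t\in I$.

The lag is zero before the first recomputation, and also whenever $Q$ has been unchanged for $k$ rounds. Hence $\sum_{t\in I}\mathrm{lag}_t\le6\delta Jk$. Choose $m$ so that $6\delta J\le1$, and apply Lemma 15. ∎

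## 5 Discussion

We close with consequences for the two implementations considered by Kash et al., a consequence for smoothing, and an open question.

### 5.1 Delayed feedback

To handle a feedback delay of $d$ rounds, MAIN×BOLD runs $d+1$ copies of the bandit at each state [Joulani et al., 2013]. Regret is then measured in the MDP augmented with the time modulo $d+1$. Each copy pays for its own slow movement.

**Corollary 18.** On the MDP constructed in Lemma 12, let the copies share an initial distribution and have rate $c$. If $T>(d+1)\lceil8/(\beta c)\rceil$, then MAIN×BOLD has

$$\mathbb E\,\mathrm{Reg}(T)\ge(d+1)\Big(\frac{H\Gamma}{2c}-O(H^3/\beta)\Big).$$

*Proof.* The algorithm is local with rate $c$ in the augmented MDP, where the gaps are unchanged. Let $n=1+(d+1)\lceil8/(\beta c)\rceil$. By round $n$, the random jumps alone give each augmented state a binomial number of visits with mean at least $8/c\ge4$. By Chebyshev's inequality, this number is at least $2/c$ with probability at least $\frac12$. Apply (9) and (7). ∎

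Kash et al. use $d=\Theta(H\ln(HT))$. Taking $\tau=H$, $\beta=1/(SH)$ and $c=O(1/\sqrt T)$ gives regret $\Omega(SH^3\sqrt T\ln T)$ once $T$ exceeds a polynomial in $S$ and $H$.

### 5.2 Case study: Exp3

With its standard tuning and $T\ge A\ln A$, Exp3 has rate $O(\sqrt{\ln A/(AT)})$. By Theorem 9, every algorithm that slow has regret $\Omega(\sqrt{AT\ln A})$. The logarithmic factor in the regret of Exp3 is therefore forced by its rate.

Inside MAIN, any bandit with that rate incurs regret $\Omega(SH^2\sqrt{AT/\ln A})$ on the MDP above, for large $T$. Up to logarithms, this is $\sqrt{SH}$ times the statistical term in Theorem 16.

Exp3 does lose in the constant, because it does not move after a zero reward. Suppose it has rate $c$, one arm always pays 1, and the others pay 0. After $j$ pulls of that arm, its probability is at most $1/A+jc/2$. The expected regret before the $\lceil2/c\rceil$-th pull is thus at least

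$$\sum_{j\ge0}\Big(\frac1{1/A+jc/2}-1\Big)_+\ge\frac{2(\ln A-1)}c .$$

As $A$ grows, this is four times the leading term achieved by QUEUE.

### 5.3 Smoothing the maximum

**Corollary 19.** Let $f:\mathbb R^A\to\mathbb R$ be convex and differentiable, with $\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty$ and $0\le f(x)-\max_ax_a\le G$. Then $G\ge\ln A-6$.

*Proof.* Convexity and the bound on $f$ give $\langle\nabla f(x),z\rangle\le\max_az_a$ for all $z$. So $\nabla f(x)$ is a distribution, and $f(x+u\mathbf 1)=f(x)+u$.

Since $\|r_t-\frac12\mathbf 1\|_\infty\le\frac12$, the learner $p_t=\nabla f(2c\sum_{i<t}r_i)$ has rate $c$. By smoothness, round $t$ raises $f$ by at most $2c\langle p_t,r_t\rangle+c^2/2$. The learner's regret is therefore at most $G/(2c)+cT/4$.

Apply Lemma 8 with the smallest admissible $T$. Let $c\to0$ and then $\epsilon\to0$. ∎

### 5.4 An open question

For local algorithms in general MDPs, with additive terms polynomial in $S$, $A$ and $H$, the price lies between $\Omega(SH^2/c)$ and $SAH^2/c$ (for $S\ge3$, $\gamma\ge\frac12$ and large enough $cT$). These bounds agree for any fixed number of actions. We do not know whether the factor $A$ can be removed.

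## Appendix A: Omitted proofs

### A.1 Stage I: Bandits

*Proof of Lemma 7.* Let $\alpha=\max_aq_a(x)\le1/32$. Assign the arms one at a time to whichever set currently has the smaller total of $h(q_a)$. The final totals differ by at most $h(\alpha)$.

Let $B$ be either set. Along the line $x+u\mathbf 1_B$, put

$$Z=\sum_ah(q_a)=\kappa(1+8\|q\|_2^2),\qquad b=\frac1Z\sum_{a\in B}h(q_a).$$

By (1),

$$\frac d{du}q(B)=Zb(1-b)=(1+\epsilon)(1+8\|q\|_2^2)\big(1-(2b-1)^2\big).$$

At $u=0$ we have $|2b-1|\le\alpha(1+8\alpha)\le\frac54\alpha$.

Since $\kappa\le6$, (1) also gives $|\frac d{du}\ln q_a|\le54$ and $|\frac d{du}\ln h(q_a)|\le h'(q_a)\le102$. Hence $|\dot b|\le204\,b(1-b)\le51$. For $u\le u_0$, it follows that

$$\|q\|_2^2\ge\alpha^2e^{-108u}\ge\alpha^2/2,\qquad(2b-1)^2\le\big(\tfrac54\alpha+102u\big)^2\le\tfrac{25}8\alpha^2+\tfrac\epsilon4 .$$

Finally,

$$(1+4\alpha^2)\big(1-\tfrac{25}8\alpha^2-\tfrac\epsilon4\big)=1-\tfrac\epsilon4+\alpha^2\big(\tfrac78-\epsilon-\tfrac{25}2\alpha^2\big)\ge1-\tfrac\epsilon4 .$$

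So the derivative is at least $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. ∎

### A.2 Stage III: Upper bounds in MDPs

**The good event.** Draw the samples of each pair $(s,a)$ in advance, and write $P$ for its transition distribution. Let $X=r+\gamma V^*(s')-Q^*(s,a)$ and $\sigma^2=\mathbb EX^2$. Then $\mathbb EX=0$ and $|X|\le H$.

By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/T$, for all pairs, all $n\le T$ and all $s'$:

$$|\hat{\mathbb E}X|\le\sqrt{\tfrac{2\sigma^2L}n}+\tfrac{HL}n,\qquad|\hat{\mathbb E}X^2-\sigma^2|\le\tfrac{\sigma^2}2+\tfrac{2H^2L}n,\qquad|\hat P(s')-P(s')|\le\sqrt{\tfrac{2P(s')L}n}+\tfrac Ln .$$

Call this event $\mathcal G$. It has three consequences for all $V\in[0,H]^S$.

**(a) Accuracy.** The error of $\hat{\mathbb E}[r+\gamma V(s')]$ is at most $|\hat{\mathbb E}X|+H\|\hat P-P\|_1$, which is at most $\xi_n$ when $n\ge SL$. For smaller $n$ the error is at most $H\le\xi_n$. By Jensen's inequality, the second term in $\mathcal BV$ is at least the empirical mean. Therefore

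$$|\mathcal BV-\mathbb E[r+\gamma V(s')]|\le2\xi_n .$$

**(b) Optimism.** We have $\mathcal BV^*\ge Q^*$. For the first term in $\mathcal B$, this follows from the error bound in (a). For the second, it is trivial if $n<10L$, as the bonus then exceeds $H$. Otherwise, use $e^z\ge1+z+z^2/3$ for $|z|\le1$:

$$\hat{\mathbb E}e^{\lambda X}\ge1-\lambda\sigma\sqrt{2L/n}+\lambda^2\sigma^2/6-2L/n\ge1-5L/n\ge e^{-10L/n}.$$

**(c) Excess optimism.** If $\Delta=V-V^*\ge0$, then

$$\mathcal BV-Q^*\le P\Delta+5\lambda\sigma^2+O\big((\lambda^{-1}+SH^2)L/n\big).$$

To see this, use $e^z\le1+z+z^2$ for $|z|\le1$, and $\Delta^2\le H\Delta$:

$$\tfrac1\lambda\ln\hat{\mathbb E}e^{\lambda(X+\gamma\Delta(s'))}\le\hat{\mathbb E}X+2\lambda\hat{\mathbb E}X^2+(\gamma+2\lambda H)\hat P\Delta .$$

On $\mathcal G$, the first two terms total at most $5\lambda\sigma^2+O(L/(\lambda n))$. For the last, $\gamma+2\lambda H\le1-\frac1{2H}$. Also $\sqrt{2P(s')L/n}\le\frac{P(s')}{2H}+\frac{HL}n$, so $\hat P\Delta\le(1+\frac1{2H})P\Delta+2SH^2L/n$. This proves (c).

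*Proof of Lemma 14.* Work on $\mathcal G$ and use induction over recomputations. By (b) and monotonicity, the contraction defining the new table preserves the inequality $Q\ge Q^*$. Its fixed point therefore satisfies this inequality.

At unknown states, $Q=Q^K=H$. If $u=\max(Q-Q^K)$ is positive, then (a) gives $u\le\gamma u+2\xi_m$, so $u\le\delta$.

Now suppose $u=\max(Q^K-Q)$ is positive. If $Q=\mathcal BV$ at a maximizing pair, the same argument gives $u\le\delta$. Otherwise $Q=Q^{\rm old}$ there. Then $u\le\delta$ by induction, because $Q^K$ does not increase as $K$ grows. ∎

*Proof of Lemma 15.* Write $g_t=g(s_t,a_t)$ and $\Delta_t=V_t-V^*$. Let $P_t$ and $\sigma_t^2$ refer to the pair $(s_t,a_t)$.

*Rounds outside $I$.* We always have $g_t\le V^*(s_t)-P_tV^*+1$. Telescoping in expectation gives

$$\mathbb E\sum_{t\notin I}g_t\le\mathbb E[T-|I|]+(S+2)H,\qquad\mathbb E\sum_{t\le T}g_t\le T+H.$$

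*Total variance.* We have $(r+\gamma V^*(s'))^2\le V^*(s')^2+2H$ and $Q^*(s_t,a_t)^2\ge V^*(s_t)^2-2Hg_t$. Telescoping again,

$$\mathbb E\sum_t\sigma_t^2\le H^2+2HT+2H(T+H).$$

*Rounds in $I$.* Start from the identity

$$g_t=\big[V_t(s_t)-Q_t(s_t,a_t)\big]+\big[P_t\Delta_t-\Delta_t(s_t)\big]+\big[(Q_t-Q^*)(s_t,a_t)-P_t\Delta_t\big].$$

The first bracket has conditional mean $\mathrm{lag}_t$. The second telescopes in expectation over at most $S+1+J$ intervals on which $\Delta_t$ is constant. It contributes $O(HJ)$.

The third bracket is always at most $2H$. So the complement of $\mathcal G$ contributes at most $2H$ in expectation. The policy at an unknown state is uniform, so the expected number of visits to unknown states is at most $SA^2m$. These visits contribute at most $2HSA^2m$.

In every other round, (c) applies with the count $n_t$ used at the last recomputation. This is at least half the current count, so $\sum_t1/n_t=O(SAL)$. By the total variance bound and the choice of $\lambda$, these rounds contribute

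$$O\big(\lambda H(T+H)+(\lambda^{-1}+SH^2)SAL^2\big)=O\big(L\sqrt{SAHT}+S^2AH^2L^2\big).$$

*From gaps to regret.* The total movement of CHASE satisfies $\sum_t\|\pi_{t+1}-\pi_t\|_{1,\infty}\le2S(J+1)$. Adding the bounds above and applying (7) proves the lemma. ∎
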